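\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemmaA}{Lemma A}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\by}{\boldsymbol y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathrm E}
\newcommand{\dz}{\,\frac{dz}{z}}

\title{On the sample sizes at which maximum likelihood is unbiased in finite sequential designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper considers $N$ subjects who pass independently through the same finite tree of experiments with categorical outcomes. The maximum likelihood estimator of a success probability divides the number of successes by the random number of applications of the treatment, and it is known to be asymptotically normal around the true value. It is determined here at which sample sizes this estimator can be exactly unbiased for all parameter values. For one treatment and a tree with paths of unequal length, this happens for at most one $N$, and that $N$ is odd. Conversely, every odd $N$ occurs for some such tree. As $N$ grows, the bias in any such tree has exact order $N^{-1}$ or $N^{-2}$ at almost every parameter value. With several treatments, the estimator for a given treatment, conditionally on that treatment being applied at least once, is unbiased either for all $N$ or for a finite set of odd $N$. Every such set occurs with two treatments. The constructions rest on the arithmetic of forms in many variables and are not explicit for $N\ge 3$.
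\end{abstract}

\section{Introduction}

In many studies, the number of times a subject is treated depends on how the subject responds. A vaccination may be repeated until there is an immune response, and a second therapy may be reserved for those whom the first did not help. \citet{KR} describe such path-dependent designs by finite trees, with $N$ subjects following the same tree independently. The maximum likelihood estimator (MLE) of an outcome probability is a pooled proportion \citep[see also][]{DMS}, whose denominator, the \textit{exposure size}, is random. Klimova and Rudas show that the MLE is asymptotically normal around the true value and obtain its covariance. When all paths of a one-treatment design have the same length, the outcome counts are multinomial, and the limiting mean is the exact mean for every $N$. This paper determines how much of this exactness can be kept in a path-dependent design.

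The bias caused by stopping has long been studied. \citet{GMS} replaced the sample proportion by an unbiased estimator based on counting paths, and \citet{DeGroot} found the binomial sampling plans that admit efficient unbiased estimators. Approximations to the bias of the MLE were given by \citet{Cox} and \citet{CW}, and upper bounds for group sequential trials by \citet{BIM}. \citet{BT} expressed the bias through the covariance of the estimator with the number of observations. The closest results appear to be those of \citet{SW} and \citet{SRR}, who determine the sign of the bias for rules that are monotone in the observations. In a general tree, contributions of opposite signs may cancel. The sample sizes at which they can cancel for all parameter values do not seem to have been investigated.

The answer depends on the parity of $N$. For a finite one-treatment design, the set of sample sizes at which the MLE is unbiased is
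\[
\{1,2,3,\dots\},\qquad \emptyset,\qquad\text{or}\qquad \{n\}\ \text{ with $n$ odd}.
\]
The first case holds exactly when all paths have the same length, and every set in the list occurs. Thus some path-dependent design has an exactly unbiased MLE with $101$ subjects. The same design is biased with any other number of subjects, and no finite path-dependent one-treatment design is unbiased with $100$. With several treatments, and conditionally on the estimator being defined, the possible sets are the set of all positive integers and all finite sets of odd ones. The restrictions have short proofs. Most of the work goes into showing that there are no others. A tree can only produce probabilities that are polynomials with integer coefficients, so this is a Diophantine problem. It is solved by combining a convexity argument with a theorem of \citet{BH}.

Section \ref{secOne} treats one-treatment designs and also gives a sharp lower bound on the order of the bias. Section \ref{secMulti} deals with several treatments. Section \ref{secEx} applies the results to the designs analysed by Klimova and Rudas, and Section \ref{secDisc} discusses their scope. The polynomial identity behind the constructions is proved in the Appendix.

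\section{Bias in one-treatment sequential designs}\label{secOne}

The terminology follows \citet{KR}. A design is a finite rooted tree whose non-terminal nodes, including the root, are experiments, and whose edges are their outcomes. A \textit{floret} is a class of experiments with a common outcome distribution. In this section there is one floret, with $J\ge2$ outcomes and parameter $\bt$ in the open simplex $\Delta_J$. Let $\mathbf M=(\mu_{ji})$, where $\mu_{ji}$ counts the occurrences of outcome $j$ on the path to leaf $i$. This path has probability $p_i=\prod_j\theta_j^{\mu_{ji}}$ and length $t_i=\sum_j\mu_{ji}$. The design is \textit{complete} if all $t_i$ are equal, and \textit{path-dependent} otherwise.

For leaf frequencies $\by\sim Mult(N,\boldsymbol p)$, the exposure size and the MLE are
\[
\cS(\by)=\sum_i t_iy_i,\qquad \hat\bt=\frac{\mathbf M\by}{\cS(\by)}.
\]
This formula is also used when some outcome is not observed. It then gives the maximum of the likelihood on the closed simplex.

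\begin{definition}
The bias at sample size $N$ is $\boldsymbol b_N(\bt)=\E_{\bt}\hat\bt-\bt$, with components $b_{Nj}$. The set of \textit{unbiased sample sizes} of the design is
\[
\cU=\{N\ge1:\ \boldsymbol b_N(\bt)=\boldsymbol 0\ \text{ for all }\bt\in\Delta_J\}.
\]
\end{definition}

Let $T$ be the number of experiments performed on one subject, and put
\[
G_{\bt}(z)=\E_{\bt}z^T=\sum_ip_iz^{t_i},\qquad m_k(\bt)=\E_{\bt}T^k .
\]
The mean $m_1$ is the \textit{exposure rate} of Klimova and Rudas. For $J=2$, their asymptotic variance of $\sqrt N\hat\theta_1$ is $\theta_1\theta_2/m_1$. The functions $G_{\bt}$ and $m_k$ are polynomials in $\bt$, so they extend to the closed simplex. At a vertex of the simplex, a single path has probability one and $T$ is constant.

Denote by $\partial_j$ the derivative at $s=0$ along the curve obtained by multiplying $\theta_j$ by $e^s$ and renormalizing $\bt$. It maps polynomials to polynomials, and a polynomial is constant on $\Delta_J$ if and only if every $\partial_j$ annihilates it. For $J=2$, $\partial_1=\theta_1(1-\theta_1)\,d/d\theta_1$.

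The first lemma combines two known devices: differentiating the likelihood to compute a bias \citep[cf.][]{CW}, and integrating a generating function to compute a negative moment \citep{CS}.

\begin{lemma}\label{lemBias}
For all $N$ and $j$,
\begin{equation}\label{bias}
b_{Nj}(\bt)=\partial_j\int_0^1G_{\bt}(z)^N\dz=N\int_0^1G_{\bt}(z)^{N-1}\,\partial_jG_{\bt}(z)\dz .
\end{equation}
Hence $N\in\cU$ if and only if $\int_0^1G_{\bt}^N\,dz/z$ does not depend on $\bt$.
\end{lemma}

\begin{proof}
Since $\partial_j\log p_i=\mu_{ji}-\theta_jt_i$, the probability of $\by$ satisfies
\[
\partial_jP_{\bt}(\by)=P_{\bt}(\by)\,\cS(\by)(\hat\theta_j-\theta_j).
\]
Dividing by $\cS(\by)$ and summing over $\by$ gives $b_{Nj}=\partial_j\E_{\bt}[1/\cS(\by)]$. Finally, $1/\cS=\int_0^1z^{\cS}\,dz/z$, and $\cS(\by)$ has generating function $G_{\bt}^N$.
\end{proof}

For a complete design, $\cU$ contains every $N$. The following example shows two ways in which the bias can cancel in a path-dependent design.

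\begin{example}\label{exMain}
A treatment with two outcomes is applied twice. After a success followed by a failure, the subject leaves. After two equal outcomes, there is one more application. After a failure followed by a success, the treatment continues until it has been applied $a$ times in all. As in the procedure of \citet{vN}, the two mixed sequences are equally likely, so
\[
G_{\bt}(z)=z^3+\theta_1\theta_2\,(z^2+z^a-2z^3).
\]
For $a=6$, the identity $\frac12+\frac16=\frac23$ gives $1\in\cU$. For $a=4$, the exposure rate is identically $3$, so the asymptotic variance equals that of a complete design with three applications. \qed
\end{example}

\begin{theorem}\label{thmOne}
For every finite path-dependent one-floret design, the following statements hold:
\begin{enumerate}[(i)]
\item Every element of $\cU$ is odd.
\item The set $\cU$ has at most one element.
\item The least $k$ for which $m_k$ depends on $\bt$ is $1$ or $2$. For this $k$,
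\begin{equation}\label{limit}
\lim_{N\to\infty}N^kb_{Nj}(\bt)=(-1)^k\,\frac{\partial_jm_k(\bt)}{m_1(\bt)^{k+1}} .
\end{equation}
In particular, $\boldsymbol b_N(\bt)$ has exact order $N^{-k}$ for almost every $\bt$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bt=(1-u)\bt^0+u\bt^1$, where $\bt^0$ is a vertex and $\bt^1\in\Delta_J$. The variable $T$ equals a constant $c\ge1$ under $\bt^0$ and is not constant under $\bt^1$. Therefore
\[
G_{\bt}(z)=z^c+\sum_{l=l_0}^{l_1}u^lB_l(z),\qquad 1\le l_0\le l_1,\quad B_{l_0}\ne0,\quad B_{l_1}\ne0,
\]
where all $B_l$ vanish at $0$ and $1$. If $N\in\cU$, then $\int_0^1G_{\bt}^N\,dz/z$ is a constant polynomial in $u$.

\begin{enumerate}[(i)]
\item The coefficient of $u^{Nl_1}$ in this polynomial is $\int_0^1B_{l_1}^N\,dz/z$, which is positive for even $N$.

\item Write $B_{l_0}=\sum_{t\ne c}a_t(z^t-z^c)$. For $t\neq c$, one has $P_{\bt}(T=t)=a_tu^{l_0}+O(u^{l_0+1})$, so $a_t\ge0$. The coefficient of $u^{l_0}$ in the integral is
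\[
N\int_0^1z^{c(N-1)}B_{l_0}(z)\dz=-\frac1{Nc}\sum_{t\ne c}a_t\,\frac{N(t-c)}{Nc+t-c}.
\]
As a function of real $N\ge1$, the fraction multiplying $a_t$ has derivative $(t-c)^2/(Nc+t-c)^2>0$. Not all $a_t$ are zero, so the sum is strictly increasing and vanishes at most once.

\item If $m_1$ and $m_2$ were both constant, the variance of $T$ would be the same under $\bt^0$ and $\bt^1$, which is false. Hence $k\le2$. The substitution $z=e^{-s/N}$ in (\ref{bias}) gives
\[
N^kb_{Nj}=\int_0^\infty G_{\bt}(e^{-s/N})^{N-1}\,N^k\,\partial_jG_{\bt}(e^{-s/N})\,ds .
\]
Since $\partial_jG_{\bt}(e^{-x})=\sum_{l\ge k}(-x)^l\,\partial_jm_l/l!$, the integrand tends to $e^{-m_1s}(-s)^k\,\partial_jm_k/k!$. Also, $|\partial_jG_{\bt}(e^{-x})|\le Cx^k$ for all $x\ge0$, and $G_{\bt}(z)\le z$ on $[0,1]$. Thus the integrand is dominated by $Cs^ke^{-s/2}$ for $N\ge2$, and (\ref{limit}) follows. For some $j$, the polynomial $\partial_jm_k$ is not identically zero on $\Delta_J$, so it vanishes only on a null set. \qedhere
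\end{enumerate}
\end{proof}

\noindent\textbf{Example \ref{exMain} (revisited).}
For $a=6$, the theorem gives $\cU=\{1\}$. Here $m_1=3+2\theta_1\theta_2$, so $k=1$. For $a=4$, one has $m_2=9+2\theta_1\theta_2$ and
\[
N^2b_{N1}\to\tfrac2{27}\,\theta_1\theta_2(\theta_2-\theta_1).
\]
Both orders in part (iii) therefore occur. \qed

\medskip

The main result of this section is that parts (i) and (ii) are the only restrictions on $\cU$.

\begin{theorem}\label{thmOdd}
For every odd $n\ge1$ and every $J\ge2$, there is a finite path-dependent one-floret design with $J$ outcomes for which $\cU=\{n\}$.
\end{theorem}

For $n\ge3$, the method of Example \ref{exMain} cannot work. If $G=z^c+uB(z)$ with $B\neq0$, the coefficient of $u^2$ in $\int_0^1G^n\,dz/z$ is positive. The distribution of $T$ must instead move along a polynomial curve, which starts at a point mass and keeps the integral constant. Such curves are supplied by the next proposition. It is stated with two variables $x=(x_1,x_2)$, so that it also serves in Section \ref{secMulti}.

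Write $x^\beta=x_1^{\beta_1}x_2^{\beta_2}$ and $|\beta|=\beta_1+\beta_2$. Let $V_L$ be the space of real polynomials in $z$ of degree at most $L$ that vanish at $0$ and $1$.

\begin{proposition}\label{propQ}
Let $U$ be a set of $s\ge1$ odd positive integers, and let $n\in U$. There are integers $L\ge3$ and $D$, and polynomials $A_\beta\in V_L$ with rational coefficients, such that
\begin{equation}\label{Q}
Q(x;z)=z^2+\sum_{1\le|\beta|\le D}x^\beta A_\beta(z)
\end{equation}
has the following properties:
\begin{enumerate}[(a)]
\item The coefficient of $z^t$ in $A_{10}$ is positive for every $t\ne2$ with $1\le t\le L$.
\item The polynomial $A_{01}$ has exactly $s$ zeros in $(0,1)$, and all its zeros in $[0,1]$ are simple.
\item There are constants $\kappa_N$, with $\kappa_n=0$, such that identically in $x$,
\[
\int_0^1Q(x;z)^N\dz=\frac1{2N}+\kappa_Nx_1\qquad\text{for every }N\in U.
\]
\end{enumerate}
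\end{proposition}

The proof is given in the Appendix. To turn $Q$ into a tree, the outcomes of an initial block of experiments are sorted into classes of prescribed probabilities. Positive polynomials are used in a similar way for block simulation by \citet{MP}.

\begin{lemma}\label{lemTree}
Let $Q$ have the form (\ref{Q}), with $L\ge2$ and rational $A_\beta\in V_L$, and let it satisfy (a). Let $K\ge1$ be a common denominator of its coefficients, and put $w(\zeta)=\zeta^a(1-\zeta)^a$. For every sufficiently large integer $a$, the following finite designs exist, each for some integer $\ell\ge1$:
\begin{enumerate}[(i)]
\item for any $J\ge2$, a one-floret design with $G_{\bt}(z)=Q(Kw(\theta_1),0;z^\ell)$;
\item a design with two binary treatments, of success probabilities $\zeta$ and $\eta$, in which the number of applications of the first treatment has generating function $Q(Kw(\eta),Kw(\eta)w(\zeta);z^\ell)$.
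\end{enumerate}
\end{lemma}

\begin{proof}
Consider (ii), and write $Q=\sum_{t=1}^Lq_t(x)z^t$, so that $\sum_tq_t=1$. For $t\ne2$, one has $q_t(x_1,x_1v)=x_1h_t(x_1,v)$, where $Kh_t$ has integer coefficients and $h_t(0,0)>0$ by (a). The substitution in (ii) turns $q_t$ into
\[
\pi_t(\zeta,\eta)=w(\eta)\cdot Kh_t(Kw(\eta),w(\zeta)).
\]
Since $0\le w\le4^{-a}$ on $[0,1]$, the second factor is an integer polynomial that is strictly positive on $[0,1]^2$ when $a$ is large. The same holds for $\pi_2=1-\sum_{t\ne2}\pi_t$.

Expand an integer polynomial $h(\zeta,\eta)$, for large $\ell$, in the basis
\[
\zeta^i(1-\zeta)^{\ell-i}\eta^k(1-\eta)^{\ell-k},\qquad 0\le i,k\le\ell .
\]
The coefficient of $\zeta^i(1-\zeta)^{\ell-i}$ in the expansion of $\zeta^r$ is the integer $\binom{\ell-r}{i-r}=\binom\ell i\big((i/\ell)^r+O(1/\ell)\big)$, uniformly in $i$. So the coefficients of $h$ are integers of the form $\binom\ell i\binom\ell k\big(h(i/\ell,k/\ell)+O(1/\ell)\big)$. They are positive for large $\ell$ if $h>0$ on $[0,1]^2$. Multiplication by $w(\eta)$, by $\zeta+(1-\zeta)$ or by $\eta+(1-\eta)$ raises the degrees and keeps the coefficients non-negative integers. Hence, for some common $\ell$, every $\pi_t$ has non-negative integer coefficients $c_{tik}$ in this basis.

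From $\sum_t\pi_t=1$ it follows that $\sum_tc_{tik}=\binom\ell i\binom\ell k$. Apply each treatment $\ell$ times. Of the outcome sequences with $i$ successes of the first treatment and $k$ of the second, assign $c_{tik}$ to class $t$. Then class $t$ has probability $\pi_t$. A subject in class $t$ receives the first treatment another $\ell(t-1)$ times, which proves (ii).

For (i), the same argument is used with $v=0$ and the single variable $\theta_1$. All outcomes other than the first count as failures.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmOdd}]
Apply Proposition \ref{propQ} with $U=\{n\}$, and then Lemma \ref{lemTree}(i). The design has paths of lengths $\ell$ and $2\ell$, so it is path-dependent. By (c),
\[
\int_0^1G_{\bt}(z)^n\dz=\frac1\ell\int_0^1Q(Kw(\theta_1),0;z)^n\dz=\frac1{2n\ell}.
\]
Thus $n\in\cU$ by Lemma \ref{lemBias}, and $\cU=\{n\}$ by Theorem \ref{thmOne}(ii).
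\end{proof}

\section{Bias in multi-floret sequential designs}\label{secMulti}

Let the experiments of a finite tree now be partitioned into florets. Each floret $f$ has its own parameter $\bt_f$ and its own block $\mathbf M_f$ of the design matrix, and $\bt=(\bt_f)_f$ ranges over a product of open simplices. The exposure size $\cS_f(\by)$ is the sum of the components of $\mathbf M_f\by$, and the MLE is $\hat\bt_f=\mathbf M_f\by/\cS_f(\by)$ whenever $\cS_f(\by)>0$.

Fix a floret $f$. In this section, $T$ counts the experiments of $f$ performed on one subject, and $G_{\bt}$ and $m_k$ are its generating function and moments. The derivatives $\partial_j$ act on $\bt_f$ only.

\begin{definition}
Let $\boldsymbol b_N(\bt)=\E_{\bt}[\hat\bt_f\mid\cS_f(\by)>0]-\bt_f$, and let $\cU_f$ be the set of $N$ for which $\boldsymbol b_N$ vanishes for all $\bt$. The exposure to $f$ is \textit{informative} if the distribution of $T$ depends on $\bt_f$.
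\end{definition}

The probability $\pi_0=G_{\bt}(0)<1$ is a sum over the paths that avoid $f$, so it does not depend on $\bt_f$. Summing over $\{\cS_f(\by)>0\}$ in the proof of Lemma \ref{lemBias} therefore gives
\begin{equation}\label{biasMulti}
(1-\pi_0^N)\,b_{Nj}=\partial_j\int_0^1(G_{\bt}^N-\pi_0^N)\dz=N\int_0^1G_{\bt}^{N-1}\,\partial_jG_{\bt}\dz .
\end{equation}
If the exposure is not informative, then $\cU_f$ contains every $N$. The informative case uses a standard argument on Chebyshev systems \citep[cf.][]{KS}.

\begin{lemma}\label{lemSigns}
Let $G$ be a non-constant polynomial with non-negative coefficients, and let $A\ne0$ be a real polynomial with $A(0)=0$. If $\int_0^1G^{N-1}A\,dz/z=0$ for $s$ different positive integers $N$, then $A$ changes sign at least $s$ times in $(0,1)$.
\end{lemma}

\begin{proof}
Suppose that $A$ changes sign exactly at $z_1,\dots,z_q$, with $q<s$. The function $G$ is positive and strictly increasing on $(0,1)$. Choose $q+1$ of the given values of $N$, and a non-zero linear combination $P(v)$ of the corresponding powers $v^{N-1}$ that vanishes at $G(z_1),\dots,G(z_q)$. By Descartes' rule of signs, these zeros are simple and $P$ has no other positive zero. So $P(G)A$ has constant sign on $(0,1)$ and is not identically zero. This contradicts $\int_0^1P(G)A\,dz/z=0$.
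\end{proof}

\begin{theorem}\label{thmMulti}
In a finite design, let the exposure to $f$ be informative, and let $T$ take $r$ distinct positive values. Then:
\begin{enumerate}[(i)]
\item Every element of $\cU_f$ is odd.
\item The set $\cU_f$ has at most $r-2$ elements.
\item The least $k$ for which $m_k$ depends on $\bt_f$ is at most $r-1$. For this $k$, the limit (\ref{limit}) holds, and $\boldsymbol b_N(\bt)$ has exact order $N^{-k}$ for almost every $\bt$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}[(i)]
\item Take a segment of parameters along which only $\bt_f$ varies and $G_{\bt}$ is not constant. On it, $G_{\bt}=\sum_{l=0}^{l_1}u^lB_l(z)$, with $l_1\ge1$, $B_{l_1}\ne0$ and $B_{l_1}(0)=0$, while $\pi_0$ is constant. The coefficient of $u^{Nl_1}$ in $\int_0^1(G_{\bt}^N-\pi_0^N)\,dz/z$ is $\int_0^1B_{l_1}^N\,dz/z$, which is positive for even $N$.

\item Choose $\bt$ and $j$ with $A=\partial_jG_{\bt}\ne0$. This polynomial has at most $r$ terms and vanishes at $0$ and $1$. By Descartes' rule, it has at most $r-2$ zeros in $(0,1)$. Now apply (\ref{biasMulti}) and Lemma \ref{lemSigns}.

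\item By the same rule, the zero of $A$ at $z=1$ has order at most $r-1$. Since $A(e^{-x})=\sum_l(-x)^l\,\partial_jm_l/l!$, this gives $k\le r-1$. In the last integral of (\ref{biasMulti}), the range $z<1/e$ contributes $O(G_{\bt}(1/e)^{N-1})$, which is exponentially small, and so is $\pi_0^N$. For $0\le x\le1$, one has $G_{\bt}(e^{-x})\le\pi_0+(1-\pi_0)e^{-x}\le e^{-(1-\pi_0)x/2}$. The dominated convergence argument of Theorem \ref{thmOne}(iii) thus applies to the range $z\ge1/e$. \qedhere
\end{enumerate}
\end{proof}

The parity restriction is the same as for one floret. The other two restrictions of Theorem \ref{thmOne} disappear as soon as a second treatment is available.

\begin{theorem}\label{thmSets}
Among finite designs with two binary florets, in which every subject is exposed to the floret $f$, the following can be achieved:
\begin{enumerate}[(i)]
\item For every $k\ge1$, there is a design with $r=k+1$ whose bias has exact order $N^{-k}$ for almost every $\bt$.
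\item For every finite set $U$ of odd positive integers, there is a design with $\cU_f=U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both designs come from Lemma \ref{lemTree}(ii), with $f$ the first treatment. There $x_1=Kw(\eta)$ does not depend on $\zeta$, and $x_2=Kw(\eta)w(\zeta)$. Hence
\begin{equation}\label{dG}
\partial_1G_{\bt}(z)=\zeta(1-\zeta)\,Kw(\eta)w'(\zeta)\,\frac{\partial Q}{\partial x_2}(x;z^\ell),
\end{equation}
and the scalar factor is non-zero for $\zeta\ne1/2$.

\begin{enumerate}[(i)]
\item Take $L=k+1$ and $Q=z^2+x_1\sum_{t=1}^L(z^t-z^2)+x_2\,z(1-z)^k$. Then $r=k+1$, and for $\zeta\neq1/2$ the polynomial (\ref{dG}) has a zero of order exactly $k$ at $z=1$. So $m_k$ is the first moment that depends on $\zeta$, and Theorem \ref{thmMulti}(iii) applies.

\item If $U=\emptyset$, the design in (i) with $k=1$ works, by Theorem \ref{thmMulti}(ii). Otherwise, take $Q$ from Proposition \ref{propQ}, with $s=|U|$. By (c), the integral $\int_0^1G_{\bt}^N\,dz/z$ does not depend on $\zeta$ for $N\in U$. Thus $U\subseteq\cU_f$.

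Property (b) is an open condition in $V_L$. When $a$ is large, $x$ is small and $\partial Q/\partial x_2\in V_L$ is close to $A_{01}$. So for $\zeta\ne1/2$, the polynomial (\ref{dG}) has exactly $s$ zeros in $(0,1)$. Lemma \ref{lemSigns} gives $|\cU_f|\le s$, and therefore $\cU_f=U$. \qedhere
\end{enumerate}
\end{proof}

\section{Examples of designs with an incomplete tree}\label{secEx}

The three designs in this section are taken from \citet{KR}.

In the study of pneumonia in calves, an animal is exposed a second time only if it was infected the first time, which has probability $\theta_1$. Here $r=2$, so there is no unbiased sample size. The exposure rate is $1+\theta_1$, and
\[
Nb_{N1}\to-\frac{\theta_1(1-\theta_1)}{(1+\theta_1)^2}.
\]

In their hypothetical two-treatment therapy, the first treatment is applied once or twice, according to its first outcome. It again has no unbiased sample size. The second treatment is applied at most once, so its exposure is not informative. Its MLE is conditionally unbiased for every $N$, although its exposure size is random and its floret has no overall effect.

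In the vaccination study, a dose is repeated after each failure, up to three doses in all. Let $\theta_1$ be the probability of failure. The expectation of $1/\cS(\by)$ is $1/N$ at $\theta_1=0$ and $1/(3N)$ at $\theta_1=1$, so $\cU=\emptyset$. By (\ref{limit}),
\[
Nb_{N1}\to-\frac{\theta_1(1-\theta_1)(1+2\theta_1)}{(1+\theta_1+\theta_1^2)^2}.
\]
At the reported estimate $0.72$, with $N=200$, the leading term of the bias is about $-0.0005$. The asymptotic standard error is about $0.021$.

\section{Discussion and practical implications}\label{secDisc}

The paper lists all the sets that occur as sets of unbiased sample sizes of the MLE in finite tree designs, both for one treatment and for several. These lists show how far the asymptotic statements of Klimova and Rudas about the mean can be made exact. With one treatment, unbiasedness at a single even sample size, or at any two sample sizes, already forces the tree to be complete. So does a bias of order $o(N^{-2})$ throughout the parameter space.

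The limiting mean and variance cannot both be exact in a path-dependent design with one binary treatment. At an unbiased sample size, $\theta_1\theta_2/(Nm_1)$ is the Cram\'er--Rao bound. It is attained only if the score, which is proportional to $\cS(\by)(\hat\theta_1-\theta_1)$, is a constant multiple of $\hat\theta_1-\theta_1$. For irrational $\theta_1$, this requires $\cS(\by)$ to be constant.

For planning, formula (\ref{limit}) shows that the bias of order $1/N$ disappears exactly when the exposure rate of a treatment does not depend on its own outcome probabilities. Example \ref{exMain} achieves this with at most four applications. The exactly unbiased designs for $n\ge3$ are not proposed for practical use, and no bound on their size is given here. They may also use the order of a subject's outcomes. Two questions are left open: how small such a design can be for $n=3$, and whether Theorem \ref{thmOdd} remains true when continuation may depend only on the numbers of successes and failures so far.

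\section*{Appendix}

\subsection*{Results used in the proof}

Besides Bertini's theorem and basic facts on dimension and complete intersections, three published results are used.

\begin{enumerate}
\item[(L)] \citep{Lyap} If $\varphi$ is an integrable $\mathbb R^R$-valued function on an interval $I$ and $0\le\lambda\le1$, then $\int_E\varphi=\lambda\int_I\varphi$ for some measurable $E\subseteq I$.

\item[(W)] \citep{Wooley} A system of $R$ rational forms of degree $d$ in more than $(Rd^2)^{2^{d-1}}$ variables has a non-trivial zero in $\mathbb Q_p$, for every prime $p$. Forms of unequal degrees are covered by raising them to suitable powers.

\item[(BH)] \citep[Theorem 1.1]{BH} A smooth, geometrically integral projective variety $X\subseteq\mathbb P^m$ over $\mathbb Q$ with $\dim X\ge(\deg X-1)2^{\deg X}-1$ satisfies the Hasse principle and weak approximation. In particular, if $X$ has points over $\mathbb R$ and over every $\mathbb Q_p$, then $X(\mathbb Q)$ is dense in $X(\mathbb R)$.
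\end{enumerate}

Let $W_L$ be the space of real polynomials of degree less than $L$ that vanish at $1$, so that $V_L=zW_L$. Every bounded measurable function on $[0,1]$ can be approximated in $p$-th mean, for any finite $p$, by elements of $\bigcup_LW_L$. H\"older's inequality then gives the following fact.

\begin{enumerate}
\item[($*$)] Let $\Phi$ be a polynomial, and let $\varphi_0,\dots,\varphi_q$ be bounded measurable vector functions. The coefficients of the polynomial
\[
\tau\mapsto\int_0^1\Phi\Big(z,\varphi_0(z)+\sum_{l=1}^q\tau_l\varphi_l(z)\Big)dz
\]
change arbitrarily little when the components of the $\varphi_l$ are replaced by sufficiently good approximations from $\bigcup_LW_L$.
\end{enumerate}

\subsection*{Rational solutions of integral equations}

The next lemma passes from real to rational solutions. Its proof bounds the singular locus introduced by \citet{Birch}, by comparing an integral with a sum of forms in separate variables.

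\begin{lemmaA}
Let $\Phi_1,\dots,\Phi_R\in\mathbb Q[z,g]$, where $g=(g_1,\dots,g_d)$. Suppose that $\Phi_j$ has degree $d_j\ge1$ in $g$, and that the parts $\Phi_j^\circ$ of degree $d_j$ in $g$ are linearly independent over $\mathbb C$. Define
\[
F_j(g)=\int_0^1\Phi_j(z,g(z))\,dz,\qquad g\in W_L^d .
\]
Then, for all sufficiently large $L$, every real zero of $(F_1,\dots,F_R)$ at which the Jacobian has rank $R$ is a limit of zeros in $W_L^d$ with rational coefficients.
\end{lemmaA}

\begin{proof}
Put $\Delta=\prod_jd_j$. Choose $B$ so large that $B-1-R\ge\Delta2^\Delta$ and that (W) applies to $R$ forms of degrees $d_1,\dots,d_R$ in $B$ variables. In the basis $(1-z)z^i$ of $W_L$, the $F_j$ are rational polynomials in $m=d(L-1)$ variables. The part of $F_j$ of degree $d_j$ is $F_j^\circ(g)=\int_0^1\Phi_j^\circ(z,g(z))\,dz$. Let $\Sigma^\circ\subseteq\mathbb C^m$ be the closed cone on which the Jacobian of $F^\circ$ has rank less than $R$.

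It is shown first that $\Sigma^\circ$ has codimension at least $B$ for all large $L$. Let $\nu$ bound the degrees of the $\Phi_j$ in $z$, put $q=B+\nu+R$, and fix distinct $z_1,\dots,z_q\in(0,1)$. Consider the forms
\[
\tilde F_j(w_1,\dots,w_q)=\sum_{l=1}^q\Phi_j^\circ(z_l,w_l),\qquad w_l\in\mathbb C^d .
\]
For $c\in\mathbb C^R\setminus\{0\}$, the polynomial $c\cdot\Phi^\circ$ is non-zero and vanishes at $g=0$. So $c\cdot\Phi^\circ(z_l,\cdot)$ is non-constant for at least $q-\nu$ indices $l$. At a critical point of $c\cdot\tilde F$, each of the corresponding $w_l$ lies in a proper subvariety of $\mathbb C^d$. These critical points thus form a set of codimension at least $q-\nu$. Letting $c$ range over $\mathbb P^{R-1}$ shows that the cone on which the Jacobian of $\tilde F$ has rank less than $R$ has codimension at least $q-\nu-(R-1)>B$.

Consequently, there is a complex subspace $Z$ of dimension $B$ such that this Jacobian has rank $R$ on $Z\setminus\{0\}$. By compactness of the unit sphere of $Z$, the same holds for all forms of the same degrees whose coefficients are close to those of $\tilde F$.

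Let $\psi_l$ be the indicator of $[z_l,z_l+\delta]$. As $\delta\to0$, the forms $\delta^{-1}F_j^\circ(\sum_lw_l\psi_l)$ tend to $\tilde F_j$. Fix a small $\delta$, and use ($*$) to replace the $\psi_l$ by linearly independent elements of some $W_{L_0}$. For every $L\ge L_0$, the chain rule shows that $\{\sum_lw_l\psi_l:w\in Z\}$ is a $B$-dimensional subspace of $\mathbb C^m$ that contains no non-zero point of $\Sigma^\circ$. This proves the bound on the codimension.

Now homogenize the $F_j$ with a new variable $g_0$, obtaining forms $F_j^*$ on $\mathbb P^m$. Let $\Sigma\subseteq\mathbb P^m$ be the set on which their Jacobian has rank less than $R$. Its intersection with the hyperplane $g_0=0$ lies in the projectivization of $\Sigma^\circ$, so $\dim\Sigma\le m-B$. A general linear subspace $\Pi\subseteq\mathbb P^m$ of dimension $B-1$ therefore misses $\Sigma$. By Bertini's theorem, it is also transversal to the smooth variety $\{F^*=0\}\setminus\Sigma$.

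Let $\mathcal O$ be a neighbourhood of the given real zero in the chart $g_0=1$. Some real $\Pi$ passes through that zero transversally, and every nearby real $\Pi$ contains a real zero in $\mathcal O$. Rational subspaces are dense among the real ones, and a proper Zariski closed set of subspaces is nowhere dense. So $\Pi$ can be chosen rational and general, with a real zero in $\mathcal O$.

Then $X=\Pi\cap\{F^*=0\}$ is a smooth complete intersection over $\mathbb Q$, of degree $\Delta$ and dimension $B-1-R\ge1$. It is geometrically connected, and hence geometrically integral. It has a real point in $\mathcal O$, and it has points over every $\mathbb Q_p$ by (W). By (BH), it has a rational point in $\mathcal O$.
\end{proof}

\subsection*{Proof of Proposition \ref{propQ}}

\begin{proof}
\textit{Step 1: the equations.} List the elements of $U$ as $N_1>\dots>N_s$, and put
\[
e_0=2,\qquad e_i=N_ie_{i-1},\qquad D=e_s .
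\]
Write $A_\beta=zg_\beta$, and define polynomials $\Phi_{N,\alpha}(z,g)$ by
\[
z^{N-1}\Big(z+\sum_{1\le|\beta|\le D}x^\beta g_\beta\Big)^N=z^{2N-1}+\sum_{1\le|\alpha|\le ND}x^\alpha\,\Phi_{N,\alpha}(z,g).
\]
Let $\lambda_N(A)=\int_0^1z^{2N-2}A(z)\,dz/z$. Property (c) is equivalent to the system
\begin{align}
&\lambda_n(A_{10})=0,\qquad\lambda_N(A_{01})=0\quad(N\in U),\label{lin}\\
&\int_0^1\Phi_{N,\alpha}(z,g(z))\,dz=0\qquad(N\in U,\ 2\le|\alpha|\le ND).\label{nonlin}
\end{align}
Up to constant factors, the equations (\ref{lin}) also have the form $\int_0^1\Phi_{N,\alpha}\,dz=0$, with $|\alpha|=1$.

Each $\Phi_{N,\alpha}$ is non-zero. Its monomials have the form $z^{2N-1-j}g_{\beta^{1}}\cdots g_{\beta^{j}}$, with $j\ge1$ and $\beta^{1}+\dots+\beta^{j}=\alpha$. Such a monomial determines $N$ and $\alpha$, so different $\Phi_{N,\alpha}$ have no monomial in common. Their leading parts in $g$ are therefore linearly independent, and Lemma A applies to the system. It remains to find, for a large $L$, a real solution of full rank that satisfies (a) and (b).

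\medskip\noindent
\textit{Step 2: the linear terms.} Start with
\[
A_{10}=(2n-1)(z-z^2)+(2n+1)(z^3-z^2).
\]
Since $\lambda_n(z^t-z^2)=\frac1{2n-2+t}-\frac1{2n}$, one has $\lambda_n(A_{10})=0$. Next, choose a non-zero polynomial $P$ of degree at most $s$ such that $A_{01}=z(1-z)P$ satisfies the $s$ linear conditions in (\ref{lin}). By Lemma \ref{lemSigns} with $G=z^2$, the polynomial $P$ has $s$ distinct zeros in $(0,1)$. These are all its zeros, so (b) holds.

Keep $A_{10}$ and $A_{01}$ fixed for now. Let $h=(g_\beta)_{2\le|\beta|\le D}$ be the remaining unknowns, and collect the integrands of (\ref{nonlin}) in a polynomial map $\Psi(z,h)$ with values in $\mathbb R^\rho$.

\medskip\noindent
\textit{Step 3: the use of parity.} The claim of this step is that, for every non-zero $c=(c_{N,\alpha})\in\mathbb R^\rho$, there is a constant vector $h$ such that the polynomial $c\cdot\Psi(z,\tau h)$ has odd degree in $\tau$. Let $k_i$ be the largest $|\alpha|$ with $c_{N_i,\alpha}\ne0$, and put $k_i=0$ if there is none.

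Suppose first that $k_i\ge e_i$ for some $i$, and take the least such $i$. Let $h$ be supported on $e_{i-1}\le|\beta|\le D$, and put $H(x)=\sum_\beta h_\beta x^\beta$. For $l<i$, one has $k_l<e_l\le e_{i-1}$, so the terms of $c\cdot\Psi(z,\tau h)$ that belong to $N_l$ do not depend on $\tau$. For $l>i$, the terms that belong to $N_l$ have degree at most $N_l<N_i$ in $\tau$. Hence the degree in $\tau$ is at most $N_i$, and the coefficient of $\tau^{N_i}$ is
\begin{equation}\label{lead}
z^{N_i-1}\sum_\alpha c_{N_i,\alpha}\,[x^\alpha]H^{N_i},
\end{equation}
where $[x^\alpha]$ extracts a coefficient. By polarization, the span of the powers $H^{N_i}$ contains every product of $N_i$ monomials with degrees in $[e_{i-1},D]$. These products are all the monomials with degrees in $[e_i,N_iD]$. Since $k_i$ lies in this range, (\ref{lead}) is non-zero for some $H$. The degree in $\tau$ is then $N_i$, which is odd.

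Otherwise, $k_i<e_i\le D$ for every $i$. Choose $\alpha$ with the largest $|\alpha|$ among those for which some $c_{N,\alpha}$ is non-zero. Then $2\le|\alpha|\le D$. Put $h_\alpha=1$, and set the other components of $h$ to zero. By the maximality of $|\alpha|$,
\[
c\cdot\Psi(z,\tau h)=c\cdot\Psi(z,0)+\tau\sum_{N\in U}c_{N,\alpha}Nz^{2N-2},
\]
which has degree one in $\tau$. This proves the claim.

\medskip\noindent
\textit{Step 4: a measurable solution.} The function $h(z)$ is chosen on $[0,\frac12]$ to secure full rank, and on $(\frac12,1]$ to satisfy (\ref{nonlin}).

The vectors $\partial\Psi(z,h)/\partial h_\beta$, over all $z\in(0,\frac12)$, all $h$ and all $\beta$, span $\mathbb R^\rho$. Indeed, if some $c\ne0$ were orthogonal to them all, then $c\cdot\Psi$ would not depend on $h$, contrary to Step 3. Choose a basis among them, given by $(z_l,h^l,\beta^l)$, $l=1,\dots,\rho$. By continuity, the $z_l$ may be taken distinct. On $[0,\frac12]$, let $h(z)$ be a step function equal to $h^l$ near $z_l$. Let $\varphi_l$ be the indicator of $[z_l,z_l+\delta]$, placed in the coordinate $\beta^l$. For small $\delta$, the derivatives of $\int\Psi(z,h(z))\,dz$ in the directions $\varphi_1,\dots,\varphi_\rho$ are linearly independent.

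Next, consider the set
\[
\mathcal C=\Big\{\int_{1/2}^1\Psi(z,h(z))\,dz:\ h\text{ bounded and measurable}\Big\}.
\]
It is convex. To see this for two functions $h$ and $\tilde h$, apply (L) to $\Psi(z,h(z))-\Psi(z,\tilde h(z))$, and use $h$ on the resulting set and $\tilde h$ elsewhere.

The set $\mathcal C$ lies in no half-space. Given $c\ne0$, take the vector from Step 3, and a subinterval of $(\frac12,1)$ on which the leading coefficient in $\tau$ does not vanish. Use $\tau$ times that vector on the subinterval, and zero elsewhere. The integral of $c\cdot\Psi$ is then a polynomial of odd degree in $\tau$, so it takes all real values. A convex set that lies in no half-space is all of $\mathbb R^\rho$.

So $h$ can be extended to $(\frac12,1]$ in such a way that $\int_0^1\Psi(z,h(z))\,dz=0$. The polynomial map
\begin{equation}\label{map}
\mathbb R^\rho\to\mathbb R^\rho,\qquad\tau\mapsto\int_0^1\Psi\Big(z,h(z)+\sum_l\tau_l\varphi_l(z)\Big)dz,
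\end{equation}
then has a zero with invertible Jacobian at $\tau=0$. By the implicit function theorem, such a zero persists under small changes of the coefficients of (\ref{map}).

\medskip\noindent
\textit{Step 5: a polynomial solution, and a rational one.} By ($*$), the components of $h$ and of the $\varphi_l$ can be replaced by elements of $\bigcup_LW_L$, with (\ref{map}) still having a zero with invertible Jacobian. Now fix $L\ge\max(3,2N_1)$ so large that all the functions chosen so far, including $g_{10}$ and $g_{01}$, lie in $W_L$, and that Lemma A holds.

With this $L$ fixed, add to $A_{10}$ the polynomial
\[
\varepsilon\sum_{t=4}^L(z^t-z^2)+\varepsilon'(z-z^2),
\]
where $\varepsilon>0$, and $\varepsilon'=O(\varepsilon)$ is chosen to keep $\lambda_n(A_{10})=0$. For small $\varepsilon$, property (a) holds and (\ref{map}) still has a zero with invertible Jacobian. This gives a real solution of (\ref{lin}) and (\ref{nonlin}), with all $A_\beta\in V_L$, that satisfies (a) and (b).

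At this solution, the equations (\ref{nonlin}) have full rank in $h$, while the equations (\ref{lin}) do not involve $h$. The functionals $\lambda_N$, $N\in U$, are linearly independent on $V_L$, because a combination $\sum_Nc_N\lambda_N$ with $c\neq0$ is positive at $z(1-z)\sum_Nc_Nz^{2N-2}\in V_L$. Thus the Jacobian of the whole system has full rank. By Lemma A, there are solutions with rational coefficients, in the same space, arbitrarily close to this one. Since (a) and (b) are open conditions in $V_L$, a sufficiently close one satisfies (a), (b) and (c).
\end{proof}

\end{document}
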